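# The power of random coding in the extension method

Claude

*Autonomous unpublished manuscript*

*Abstract*— The extension method bounds sets of entropy functions by adding auxiliary variables and projecting. Chan suggested that source coding theorems would strengthen it. We study their effect in two settings. For general entropy functions, random binning, conditioning, time sharing and independent auxiliary sources can be removed from any derivation without increasing the number of nested adhesive extensions. Hence the Slepian–Wolf and Ahlswede–Körner extensions, however they are iterated and mixed with adhesive extensions, prove nothing that adhesive extensions cannot prove. The same operations describe the average behaviour of an arbitrary code on randomly labelled inputs of linear length. For linear entropy functions, where common information is also available, the Slepian–Wolf extension does give new inequalities. With it, the method converges exactly to the rank functions of right ideals in von Neumann regular rings.

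## I. INTRODUCTION

Outer bounds for network coding and secret sharing are commonly computed by linear programming over entropy functions. Such a bound is only as good as the information inequalities supplied to the program. It is therefore important to know which ways of proving inequalities are stronger than others.

Chan [1] organised these ways into the *extension method*. One shows that every entropy function extends to more variables under some linear constraints, imposes the Shannon inequalities there, and projects back. He considered three kinds of extension:

- The *adhesive* extension, or copy lemma, goes back to Zhang and Yeung [2].
- The *join* extension adds the common information of two variables. It is valid for abelian and linear entropy functions.
- *Coding* extensions add the messages of a source code, such as a Slepian–Wolf (SW) code or a code with side information.

Chan ended by suggesting that the many known source coding theorems would lead to new inequalities.

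Coding arguments have indeed been useful. The Ahlswede–Körner lemma gives non-Shannon inequalities [3] and bounds for secret sharing [4]. Kaced [5] showed that the inference rule of [3] is equivalent to that of [2] up to balancing. Csirmaz [6] traced its strength to a hidden copy step. These results concern one particular rule. We know of no earlier result covering arbitrary bin indices that may later be copied, conditioned on and binned again.

For general entropy functions, we show that every level of the adhesive hierarchy is closed under random coding (Theorem 2). Thus random coding yields no additional inequality, and it does not even reduce the depth of a proof. This answers Chan's suggestion negatively for every extension built from the coding steps defined below, including both of his own.

For linear entropy functions the answer is positive. Common information alone does not give all linear rank inequalities [7], [8]. We show that the SW extension strictly strengthens the combination of join and adhesive extensions. We also identify the limit of the three rules (Theorem 3): a polymatroid survives them indefinitely if and only if it is representable over a von Neumann regular ring with a rank function. So three information theoretic rules force algebraic coordinates.

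Section II defines the extensions and coding steps and relates them to actual codes. Section III eliminates coding steps from derivations. Section IV treats linear entropy functions, and the appendix constructs the ring.

## II. ENTROPY FUNCTIONS, EXTENSIONS AND CODES

A *polymatroid* on a finite set $E$ is a monotone submodular function $h:2^E\to\mathbb R$ with $h(\emptyset)=0$. Juxtaposition denotes union, and $h(A|B)$ and $I(A;B|C)$ have their usual meanings. Limits of entropy functions are called *almost entropic*. They form a closed convex cone $\overline\Gamma^*$. Random variables take finitely many values, and logarithms are binary.

**Definition 1** ([1]). *Let $h$ be a polymatroid on $E$ and let $\alpha,\beta\subseteq E$. Each of the following is a polymatroid extending $h$.*

1) *An adhesive extension over $\alpha$ has ground set $E\cup E'$, where $E'$ is a copy of $E$ with $i'=i$ exactly for $i\in\alpha$. It equals $h$ on both halves and has total value $2h(E)-h(\alpha)$.*
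2) *An SW extension for $(\alpha,\beta)$ adds $z$ with $h(z|\alpha)=0$, $h(z)=h(\alpha|\beta)$ and $h(\alpha|z\beta)=0$.*
3) *A join extension for $(\alpha,\beta)$ adds $z$ with $h(z|\alpha)=h(z|\beta)=0$ and $h(z)=I(\alpha;\beta)$.*

The total value in 1) says that $I(E;E'|\alpha)=0$. This independence passes to subsets of the two halves.

**Definition 2.** *Let $\mathcal A_0$ be the class of all polymatroids. Let $\mathcal A_{k+1}$ consist of those that have an adhesive extension in $\mathcal A_k$ over every subset. Put $\mathcal A_\infty=\bigcap_k\mathcal A_k$.*

An inequality is *provable with $k$ nested adhesive extensions* if it holds on $\mathcal A_k$.

A *regrouping* of $h$ is a function $A\mapsto h(\bigcup_{j\in A}S_j)$, where the $S_j$ are arbitrary subsets of $E$. This includes deleting, merging and duplicating variables. The *direct sum* of $h$ on $E$ and $g$ on a disjoint set $M$ is $(h\oplus g)(A)=h(A\cap E)+g(A\cap M)$.

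**Proposition 1.** *On each ground set, $\mathcal A_k$ is a polyhedral cone containing $\overline\Gamma^*$ and $\mathcal A_{k+1}$. The class $\mathcal A_k$ is closed under regrouping and direct sums.*

**Proof:** Use induction on $k$. Projections and finite intersections preserve polyhedral cones. Entropy functions have entropic adhesive extensions [1, Theorem 5], so they and their limits belong to $\mathcal A_k$. Taking $\alpha=E$ gives $\mathcal A_{k+1}\subseteq\mathcal A_k$.

To extend a regrouping over $\alpha$, extend $h$ over $\bigcup_{j\in\alpha}S_j$ and regroup by the sets $S_j$ and $S_j'$. A direct sum is a sum of two regroupings. ∎

### A. Coding steps

Assign a rate $t_F\ge0$ to each nonempty $F\subseteq E$, and write $t(B)=\sum_{F\subseteq B}t_F$. For any set function $h$, define

$$h^t(A)=\min_{B\supseteq A}\bigl(h(B)-t(B)\bigr)-\min_{B}\bigl(h(B)-t(B)\bigr).\tag{1}$$

The map $h\mapsto h^t$ is 2-Lipschitz in the maximum norm.

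**Definition 3.** *The coding steps are:*

1) *regrouping;*
2) *nonnegative linear combination (time sharing);*
3) *direct sum with a function already obtained, or with any almost entropic function;*
4) *binning, which replaces $h$ by $h^t$.*

The next lemma explains the last name. Formula (1) describes a source after each tuple $F$ has been randomly binned at rate $t_F$ and the bin indices have been revealed. Formulas of this kind are due to Matúš [9]; see also [10].

**Lemma 1.** *Let $W=(W_i)_{i\in E}$ be random variables, and put $\iota(B)=-\log P_{W_B}(W_B)$. Let the $t_F$ be nonnegative integers. Let $b_F$ be random maps from the values of $W_F$ to $\{0,1\}^{t_F}$, independent of each other and of $W$. Assume that two distinct values collide under $b_F$ with probability at most $2^{-t_F}$. With $K=(b_F(W_F))_F$,*

$$\bigl|H(W_A|K,b)-\mathbb E\,\iota^t(A)\bigr|\le 2|E|.$$

**Proof:** Put $\tau(B)=t(E)-t(B)$ and $m(A)=\min_{B\supseteq A}(\iota(B)+\tau(B))$. Since $\iota^t(A)=m(A)-m(\emptyset)$, it suffices to show that $H(W_A,K|b)$ is within $|E|$ of $\mathbb E\,m(A)$.

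If a value $w$ agrees with $W$ exactly on $B$, it has the same bin indices with probability at most $2^{-\tau(B)}$. So, given $W$, the mean over $b$ of the probability of the observed pair $(W_A,K)$ is at most

$$\sum_{B\supseteq A}2^{-\iota(B)-\tau(B)}\le 2^{|E|-m(A)}.$$

Jensen's inequality gives the lower bound.

For the upper bound, fix $b$ and define

$$q(w,k)=2^{-|E|}\sum_{B\supseteq A}2^{-\tau(B)}\,P\bigl(W_A=w,\ b_F(W_F)=k_F\text{ for all }F\subseteq B\bigr).$$

Its total mass is at most one, so the entropy of $(W_A,K)$ is at most $\mathbb E[-\log q(W_A,K)]$. Moreover, $q(W_A,K)\ge2^{-|E|-m(A)}$. ∎

For $\ell$ independent repetitions of a source with entropy function $h$, the mean distance between $\iota/\ell$ and $h$ is $O(\ell^{-1/2})$. Lemma 1, with rates $\lceil\ell t_F\rceil$, therefore shows that binning preserves $\overline\Gamma^*$. The other coding steps clearly do so too.

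**Example 1** (Conditioning). Binning a single set $F$ at rate $h(F)$ gives $A\mapsto h(A|F)$.

**Example 2** (SW extension). Add an independent element $z$ of value $r$, and bin $\alpha z$ at rate $r$. Values on $E$ are unchanged, and for $A\subseteq E$ the new value of $Az$ is

$$\min\{h(A)+r,\ h(A\alpha)\}.$$

Thus $z$ is a bin index of $\alpha$. For $r=h(\alpha|\beta)$ this is an SW extension.

**Example 3** (Coding with side information). Suppose $I(\alpha;\beta|\gamma)=0$. Take an adhesive extension over $\alpha\gamma$, and keep $E$ together with one new element $u=\beta'$. Put $r=h(\beta|\gamma)$, so that $h(u|E)=r$.

Bin $\{u\}$ at rate $r$. Since $h(u|A)\ge r$ for $A\subseteq E$, values on $E$ are unchanged. Every set containing $u$ loses $r$. The resulting extension $g$ satisfies

$$g(u|\gamma)=0,\qquad g(u)=I(\beta;\gamma),\qquad g(A|u)=h(A|\beta)\quad(A\subseteq\alpha\gamma).$$

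For $\alpha=\emptyset$ this is the Ahlswede–Körner extension of [3], [4]. A further SW extension for $(\alpha,\{u\})$ gives [1, Theorem 7], with the rates used in its proof.

Binning followed by conditioning on bin indices also underlies the general achievability method of Yassaee, Aref and Gohari [11].

### B. Arbitrary codes on randomly labelled inputs

An entropy function does not record the names of the source symbols. A code chosen from the entropy function alone must therefore work however its inputs are labelled. We show that, on average over labellings, every code behaves like a sequence of coding steps.

Fix disjoint finite sets $E,M$ and a positive integer $c$. A *code of length $\ell$* is any list of functions $Z_j$, $j\in M$, of input strings $Y_i\in\{0,1\}^{c\ell}$, $i\in E$, and of $c\ell$ further independent fair bits. Let $\bar E=\{\bar i:i\in E\}$ be a new copy of $E$. Let $t$ equal $c$ on the pairs $\{i,\bar i\}$ and zero elsewhere.

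**Theorem 1.** *For every code of length $\ell$ there are almost entropic functions $g_s$ on $\bar E\cup M$ and convex weights $\lambda_s$ with the following property. Let $(X_i)_{i\in E}$ be any source, with entropy function $h$, and let $X^\ell$ consist of $\ell$ independent repetitions. Put $Y_i=\phi_i(X_i^\ell)$, where the $\phi_i$ are independent uniformly random maps. Then for $A\subseteq E$ and $T\subseteq M$,*

$$\frac1\ell H(X_A^\ell,Z_T|\phi)=\sum_s\lambda_s\,(h\oplus g_s)^t(AT)+O(\ell^{-1/2}).\tag{2}$$

*The implied constant depends only on the source, $c$ and $|M|$.*

**Proof:** First feed the code uniform inputs $Y$ independent of $X^\ell$. Put $V=(Y,Z)$ and $W=(X^\ell,V)$. Apply Lemma 1 with the maps $b_i(x,y)=\psi_i(x)+y$, where the $\psi_i$ are uniformly random and addition is bitwise. The collision condition holds.

The index vector $K$ is uniform and independent of $\psi$, $X^\ell$ and the code's random bits. Also $Y_i=\phi_i(X_i^\ell)$ for $\phi_i=\psi_i+K_i$. Hence conditioning on $(K,b)$ gives exactly the experiment in the theorem.

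We have $\iota_W=\iota_{X^\ell}\oplus\iota_V$, and it remains to approximate $\iota_V$. We use the standard device of sorting outcomes by their probabilities. Let $J=(\lfloor\iota_V(B)\rfloor)_B$. Since $V$ is a function of $O(\ell)$ fair bits, $J$ takes polynomially many values, and $H(J)=O(\log\ell)$.

Put $\lambda_s=P(J=s)$ and $g_s(B)=H(V_B|J=s)/\ell$. On the event $J=s$, the variable $V_B$ takes at most $2^{s_B+1}$ values, so $\ell g_s(B)\le s_B+1$. On the other hand,

$$\mathbb E\,\ell g_J(B)\ge H(V_B)-H(J)\ge\mathbb E J_B-O(\log\ell).$$

Thus $\mathbb E|\ell g_J(B)-\iota_V(B)|=O(\log\ell)$. Lemma 1 and the Lipschitz property give (2). ∎

**Remark:** For large $c$, the maps $\phi_i$ are injective with probability tending to one, so they only rename the source blocks. The code may have any algebraic structure. However, the theorem says nothing about gains that depend on a particular labelling, as when a linear code is matched to an additive source.

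## III. BOUNDING GENERAL ENTROPY FUNCTIONS

### A. Elimination of coding steps

**Theorem 2.** *For every $k$, the class $\mathcal A_k$ is closed under all coding steps.*

The difficulty is that binning does not commute with copying. Once the bin indices are known, a set $\alpha$ may determine other variables. We therefore copy over a larger set that $\alpha$ decodes, and then bin both halves. This adapts the free amalgamation of predimensions in Hrushovski's construction [12].

**Proof:** By Proposition 1, only binning needs proof. Write

$$\delta(B)=h(B)-t(B),\qquad d(A)=\min_{B\supseteq A}\delta(B),$$

so that $h^t=d-d(\emptyset)$. The function $t$ is supermodular, so $\delta$ is submodular. Clearly $d$ is monotone. If $B_1,B_2$ attain $d(A_1),d(A_2)$, then

$$d(A_1)+d(A_2)\ge\delta(B_1\cup B_2)+\delta(B_1\cap B_2)\ge d(A_1\cup A_2)+d(A_1\cap A_2).$$

This proves the case $k=0$.

Assume the result for $k$ on all ground sets. Let $h\in\mathcal A_{k+1}$ and $\alpha\subseteq E$. Choose $\beta\supseteq\alpha$ with $\delta(\beta)=d(\alpha)$. Then

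$$\delta(B)\ge\delta(\beta)\qquad\text{for all }B\supseteq\beta.\tag{3}$$

Let $\hat h\in\mathcal A_k$ be an adhesive extension of $h$ over $\beta$, on $\hat E=E\cup E'$. For $F\subseteq E$, give both $F$ and $F'$ the rate $t_F$. If $F\subseteq\beta$, these are the same set and the rate is counted once. Give all other sets rate zero. Denote these rates by $\hat t$, and define $\hat\delta,\hat d$ as above. The function $\hat\delta$ is submodular and equals $\delta$ on each half.

For $\beta\subseteq C\subseteq E'$, conditional independence gives $\hat h(EC)=\hat h(E)+\hat h(C)-\hat h(\beta)$. The same identity holds for $\hat t$, because every set of positive rate lies in one half. Hence

$$\hat\delta(EC)=\delta(E)+\hat\delta(C)-\delta(\beta).\tag{4}$$

Now take any $B\subseteq\hat E$ and put $C=\beta\cup(B\cap E')$. Then $B\cup E=EC$. By submodularity, (4), and the copy of (3) in $E'$,

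$$\hat\delta(B)-\hat\delta(B\cap E)\ \ge\ \hat\delta(EC)-\hat\delta(E)\ =\ \hat\delta(C)-\delta(\beta)\ \ge\ 0.$$

For $A\subseteq E$, the minimum defining $\hat d(A)$ is therefore attained inside $E$. So $\hat d=d$ on subsets of $E$, including $\emptyset$. The same argument applies to $E'$. Thus $\hat h^{\hat t}$ equals $h^t$ on both halves.

Taking $C=E'$ in (4) gives $\hat d(\hat E)=2d(E)-d(\alpha)$. Equivalently,

$$\hat h^{\hat t}(\hat E)=2h^t(E)-h^t(\alpha).$$

Duplicate each element of $\beta\setminus\alpha$, assigning one duplicate to each half. The result is an adhesive extension of $h^t$ over $\alpha$. It belongs to $\mathcal A_k$ by the induction hypothesis and Proposition 1. Since $\alpha$ was arbitrary, $h^t\in\mathcal A_{k+1}$. ∎

### B. Consequences for outer bounds

A *construction* starts from $h$ and applies finitely many coding steps and adhesive extensions to functions already obtained. The choice of steps and rates may depend on the values seen so far. Its *depth* is the largest number of nested adhesive extensions. Let $\mathrm{Proj}$ denote restriction to the original ground set.

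**Corollary 1.** *Let $\mathcal D$ be a set of polymatroids on $E$, and let $\mathcal H$ be a set of functions on a larger ground set. Suppose that for each $h\in\mathcal D$, some construction of depth at most $k$ yields an extension of $h$ in $\mathcal H$ whenever it can be completed. Then for every $j\ge0$,*

$$\mathrm{Proj}(\mathcal H\cap\mathcal A_j)\supseteq\mathcal D\cap\mathcal A_{j+k}.$$

**Proof:** Start in $\mathcal A_{j+k}$. Each adhesive extension can be chosen with the loss of one level. By Theorem 2, coding steps lose none. ∎

The set $\mathcal D$ may impose the constraints of a network or an access structure. The hypothesis requires the constraints $\mathcal H$ to follow from the construction itself. Some such requirement is necessary, since one could write an unrelated inequality into $\mathcal H$.

**Corollary 2.** *Consider the bounds $\mathrm{Proj}(\mathcal H\cap\mathcal A_0)$ obtained as in Corollary 1.*

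1) *Coding steps alone prove only Shannon inequalities.*
2) *Theorems 5–7 of [1] and the Ahlswede–Körner extension, iterated in any order, prove only inequalities that are provable with finitely many adhesive extensions.*
3) *On four variables, constructions of depth one prove only consequences of the Shannon and Zhang–Yeung inequalities.*
4) *On four or more variables, constructions of a fixed depth do not determine $\overline\Gamma^*$, even with unboundedly many coding steps and auxiliary variables.*

**Proof:** Parts 1 and 2 follow from Corollary 1 and Examples 2 and 3. On four variables, $\mathcal A_1$ is defined by the Shannon and Zhang–Yeung inequalities [13], which gives part 3. For part 4, the cone $\mathcal A_k$ is polyhedral and contains $\overline\Gamma^*$, which is not polyhedral [14]. ∎

Csirmaz [6] asks whether the maximum entropy method is stronger than iterated copying. The next observation shows that adding it does not change the limit. We make no claim about it at finite depth.

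**Proposition 2.** *Let $h\in\mathcal A_\infty$, and let $S_1,\dots,S_r$ cover $E$. There is $g\in\mathcal A_\infty$ that has the same restriction as $h$ to each $S_j$ and has the following property. If $A,B,C$ partition $E$ and every $S_j$ lies in $AC$ or in $BC$, then $I_g(A;B|C)=0$.*

**Proof:** The members of $\mathcal A_\infty$ with these restrictions form a nonempty compact set. Choose $g$ in it with $g(E)$ largest. By compactness, $g$ has an adhesive extension over $C$ in $\mathcal A_\infty$. Restrict this extension to $AB'C$ and rename $B'$ as $B$. The result has the prescribed restrictions and total value $g(E)+I_g(A;B|C)$. Maximality finishes the proof. ∎

## IV. BOUNDING LINEAR ENTROPY FUNCTIONS

Linear entropy functions admit all three extensions of Definition 1.

**Definition 4.** *Let $\mathcal L_0$ be the class of all polymatroids. Let $\mathcal L_{k+1}$ consist of those for which every instance of the adhesive, join and SW extensions has a solution in $\mathcal L_k$. Define $\mathcal J_k$ in the same way using only adhesive and join extensions. Let $\mathcal L_\infty$ and $\mathcal J_\infty$ be the intersections over $k$.*

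As before, these are decreasing sequences of polyhedral cones on each ground set.

A unital ring $R$ is *regular* if every $a\in R$ satisfies $axa=a$ for some $x$. A *rank function* is a map $\rho:R\to[0,\infty)$ such that $\rho(ab)\le\min\{\rho(a),\rho(b)\}$, and $\rho(p+q)=\rho(p)+\rho(q)$ for orthogonal idempotents $p,q$. We require neither faithfulness nor $\rho(1)=1$. Matrix rank is the basic example.

We use the following facts about regular rings [15, Chapters 1, 2 and 16].

- Finitely generated right ideals are principal.
- The finitely generated submodules of a finitely generated projective module are direct summands, and they are closed under intersection.
- The formula $\dim aR=\rho(a)$ extends to an additive, isomorphism invariant dimension on finitely generated projective modules.

**Theorem 3.** *A polymatroid $h$ on $E$ belongs to $\mathcal L_\infty$ if and only if there are a regular ring $R$, a rank function on $R$, and elements $a_i\in R$ such that*

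$$h(A)=\dim\sum_{i\in A}a_iR\qquad(A\subseteq E).\tag{5}$$

**Proof:** Consider more generally $h(A)=\dim V_A$, where $V_A=\sum_{i\in A}V_i$ for finitely generated submodules $V_i$ of a finitely generated projective module $P$. The submodule $V_\alpha\cap V_\beta$ gives a join extension. A complement of it in $V_\alpha$ gives an SW extension. Writing $P=V_\alpha\oplus Q$, the two embeddings of $P$ into $V_\alpha\oplus Q\oplus Q$ give an adhesive extension. So this class is closed under the three rules and lies in every $\mathcal L_k$.

The converse is proved in the appendix. ∎

The closest earlier result that we know concerns matroids. Bérczi et al. [7] use the Veblen–Young theorem to show that a connected matroid of rank at least four is a restriction of a possibly infinite modular matroid exactly when it is representable over a skew field. Theorem 3 allows real values, as a linear program must, and assumes nothing about rank or connectivity. It does not assert that $\mathcal L_\infty$ is the closed cone generated by finite dimensional vector spaces.

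**Corollary 3.** *A homogeneous linear inequality $\Lambda(h)\ge0$ holds for all functions (5) if and only if, for every $\epsilon>0$, the inequality $\Lambda(h)+\epsilon h(E)\ge0$ holds on some $\mathcal L_k$.*

**Proof:** If $\Lambda\ge0$ on $\mathcal L_\infty$, the nested compact sets $\{h\in\mathcal L_k:h(E)=1,\ \Lambda(h)\le-\epsilon\}$ have empty intersection. So one of them is empty. The converse follows by letting $\epsilon\to0$. ∎

We can now show that coding is not redundant in this setting. The witness comes from Pálfy and Szabó [16], whose identity Khazaei [8] used to separate the abelian and homomorphic entropy cones.

**Corollary 4.** *Some linear rank inequality is provable with finitely many adhesive, join and SW extensions, but fails on $\mathcal J_\infty$.*

**Proof:** By [16], there is a finite group $G$ whose lattice of normal subgroups violates an identity valid in the subgroup lattices of all abelian groups. Let $h$ be the entropy function induced by all the normal subgroups of $G$.

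Functions induced by normal subgroups are closed under join extensions, by taking products of subgroups. They are closed under adhesive extensions by the appendix of [1], since the subgroups constructed there are preimages of normal subgroups. Hence $h\in\mathcal J_\infty$.

Suppose that $h$ has the form (5). Factor out the ideal $\{a:\rho(a)=0\}$, so that dimension is strictly increasing. The values of $h$ then force the right ideals $V_K$ attached to the normal subgroups $K$ to be distinct and to satisfy

$$V_{K\cap K'}=V_K+V_{K'},\qquad V_{KK'}=V_K\cap V_{K'}.$$

Taking annihilators is an anti-isomorphism between the lattices of principal right and left ideals of a regular ring. We obtain an embedding of the normal subgroup lattice of $G$ into the subgroup lattice of $(R,+)$, which is impossible.

By Theorem 3, $h\notin\mathcal L_k$ for some $k$. An inequality defining $\mathcal L_k$ is therefore violated by $h$. ∎

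## V. CONCLUSION

The value of a coding theorem in the extension method depends on whether common information is available. Without it, the coding steps of Definition 3 preserve every level of the adhesive hierarchy. With it, the Slepian–Wolf extension gives additional inequalities, and the method converges to linear algebra over regular rings.

Our elimination theorem does not cover arguments that exploit the labelling or the coordinate structure of a source. One example is the action of the symmetric group on a type class, which underlies group characterization. We do not know whether adding such a symmetry as an auxiliary variable gives inequalities that fail on $\mathcal A_\infty$.

## APPENDIX: PROOF OF THEOREM 3

In a modular lattice with zero, $a$ and $b$ are *perspective*, written $a\sim b$, if some $c$ satisfies $a\vee c=b\vee c$ and $a\wedge c=b\wedge c=0$. We call $c$ an *axis*. We use three results of von Neumann on complemented modular lattices [17, Part I, Chapter III, and Part II, Theorem 14.1].

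P1: If $a,b,c$ are independent and $a\sim b\sim c$, then $a\sim c$.

P2: If $a\sim a'$, $b\sim b'$ and $(a\vee a')\wedge(b\vee b')=0$, then $a\vee b\sim a'\vee b'$.

P3: If the top element is a join of four independent, pairwise perspective elements, then the lattice is isomorphic to the lattice of principal right ideals of a regular ring.

Let $h\in\mathcal L_\infty$ and $n=|E|$.

*Step 1: A modular lattice.* By compactness, every instance of each rule has a solution in $\mathcal L_\infty$. Extend $h$ successively to a countable set of variables. Arrange that every join and SW instance on finite subsets is treated, and that an adhesive extension over each singleton is made infinitely often.

Write $x\le y$ if $h(x|y)=0$, and identify variables that determine each other. SW extensions with $\beta=\emptyset$ supply finite least upper bounds and a zero. A join extension $z$ of $x,y$ is their greatest lower bound, because $w\le x,y$ implies $h(w|z)\le I(x;y|z)=0$. We obtain a lattice on which $h$ is strictly increasing and

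$$h(x)+h(y)=h(x\vee y)+h(x\wedge y).$$

Such a lattice is modular. If $y\le x$, the SW extension for $(x,y)$ is a complement of $y$ in $[0,x]$. Elements are independent exactly when $h$ is additive on their join, and perspective elements have equal values.

*Step 2: Free elements.* Call $a$ *free* if for every $w$ there is $a'\sim a$ with $a'\wedge w=0$. We need three properties.

(a) *If $a\sim b$ and $a\wedge b=0$, then $a$ is free.*

Let $c$ be an axis. Given $w$, use an adhesive extension over $\{a\}$ made after $a,b,c,w$ are present. The axis relations are equalities between values of $h$, so the copy $b'$ is perspective to $a$ with axis $c'$. Also $I(b';w)\le I(b';a)+I(b';w|a)=0$.

(b) *If $a,b$ are free and $a\wedge b=0$, then $a\vee b$ is free.*

Given $w$, choose $a'\sim a$ independent of $w\vee a\vee b$. Then choose $b'\sim b$ independent of $w\vee a\vee b\vee a'$, and apply P2.

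(c) *If $p\wedge q=0$ and $x\le p\vee q$, then some free $a\le q$ satisfies*

$$h(a)=h(x)-h(x\wedge p)-h(x\wedge q).$$

Let $c$ be a complement of $(x\wedge p)\vee(x\wedge q)$ in $[0,x]$. Then $c\wedge p=c\wedge q=0$. Put $a=(c\vee p)\wedge q$ and $b=(c\vee q)\wedge p$. The pairwise meets of $a,b,c$ are zero, and modularity gives

$$a\vee c=(c\vee p)\wedge(c\vee q)=b\vee c.$$

Thus $a$ is free by (a). Finally, $h(a)=h(c\vee p)+h(q)-h(p\vee q)=h(c)$.

*Step 3: Splitting off a Boolean part.* Let $x_i$, $i\in E$, be the original variables, and let $u$ be their join. Fix $\epsilon>0$. Choose a free $e\le u$ whose value is within $\epsilon$ of the supremum over all free elements below $u$. Let $f$ be a complement of $e$ in $[0,u]$. By (b), every free element below $f$ has value at most $\epsilon$.

Put $y_i=x_i\wedge f$, and let $\bar y_i$ be a complement of $y_i$ in $[0,f]$. By (c),

$$h(x_i)\le h(x_i\wedge e)+h(y_i)+\epsilon.$$

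Start with the single piece $f$. For each $i$ in turn, replace every piece $p$ by $p\wedge y_i$ and $p\wedge\bar y_i$. By (c), each replacement loses at most $\epsilon$ in total value. We end with independent pieces $p_S$, $S\subseteq E$, of total value at least $h(f)-2^n\epsilon$. They satisfy $p_S\le y_i$ for $i\in S$ and $p_S\le\bar y_i$ otherwise. Hence $\sum_{S\ni i}h(p_S)\ge h(y_i)-2^n\epsilon$.

The element $\tilde x_i=(x_i\wedge e)\vee\bigvee_{S\ni i}p_S$ lies below $x_i$, and $h(x_i|\tilde x_i)\le(2^n+1)\epsilon$. Therefore $h(A)$ is within $n(2^n+1)\epsilon$ of

$$h_\epsilon(A)=h\Bigl(\bigvee_{i\in A}(x_i\wedge e)\Bigr)+\sum_{S\cap A\neq\emptyset}h(p_S).\tag{6}$$

*Step 4: Coordinates below $e$.* If $e=0$, the first term of (6) vanishes and we take $R$ to be the zero ring. Otherwise, freeness gives independent elements $e=e_1,e_2,e_3,e_4$, all perspective to $e$. By P1 and P3, we may identify $[0,e_1\vee\dots\vee e_4]$ with the lattice of principal right ideals of a regular ring $T$.

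Isomorphic principal right ideals $U,V\le e$ have equal values. To see this, let $c$ be an axis for $e\sim e_2$ and put $V_2=(V\vee c)\wedge e_2$. Then $V_2\sim V$, so $V_2\cong V\cong U$. Since $U\cap V_2=0$, the graph $\{v+\theta v:v\in U\}$ of an isomorphism $\theta:U\to V_2$ is an axis. Hence $h(U)=h(V_2)=h(V)$.

Write $e=\eta T$ with $\eta$ idempotent. The ring $R=\eta T\eta$ is regular. Define $\rho(r)=h(rT)$ for $r\in R$. This is additive on orthogonal idempotents, and clearly $\rho(rs)\le\rho(r)$. The module $rsT$ is a projective quotient of $sT$, so it is isomorphic to a direct summand of $sT$. The previous paragraph gives $\rho(rs)\le\rho(s)$. Thus $\rho$ is a rank function.

Write $x_i\wedge e=\pi_iT$ with $\pi_i$ idempotent, and put $a_i=\pi_i\eta$. Since $\eta\pi_i=\pi_i$, we have $a_i\in R$ and $a_iT=\pi_iT$. If $\sum_{i\in A}a_iR=aR$, then $\sum_{i\in A}a_iT=aT$. So the $a_i$ represent the first term of (6).

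*Step 5: Passing to the limit.* For each $S\subseteq E$, add a direct factor $\mathbb F_2$ to $R$ whose identity has rank $h(p_S)$. Give $a_i$ the coordinate $1$ in this factor exactly when $i\in S$. This represents $h_\epsilon$ over a regular ring $R_\epsilon$ with a rank function satisfying $\rho_\epsilon(1)\le h(E)$.

The product $\prod_{j\ge1}R_{1/j}$ is regular. Give it the rank function $\rho((r_j)_j)=\lim_{\mathcal U}\rho_{1/j}(r_j)$, where $\mathcal U$ is a nonprincipal ultrafilter. The limit is finite by the uniform bound. Sums of principal right ideals are computed coordinatewise, so the sequences of the elements $a_i$ represent $\lim_j h_{1/j}=h$. ∎

## REFERENCES

[1] T. H. Chan, "Group characterizable entropy functions," *Proc. IEEE ISIT*, 2007.

[2] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1440–1452, 1998.

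[3] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, pp. 147–166, 2002.

[4] O. Farràs, T. Kaced, S. Martín and C. Padró, "Improving the linear programming technique in the search for lower bounds in secret sharing," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[5] T. Kaced, "Equivalence of two proof techniques for non-Shannon-type inequalities," *Proc. IEEE ISIT*, 2013.

[6] L. Csirmaz, "Exploring the entropic region," arXiv:2509.12439.

[7] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, C. Padró and T. Schwarcz, "Interaction between skew-representability, tensor products, extension properties, and rank inequalities," arXiv:2507.10709.

[8] S. Khazaei, "Separating Abelian and homomorphic entropy cones," arXiv:2608.09543.

[9] F. Matúš, "Two constructions on limits of entropy functions," *IEEE Trans. Inform. Theory*, vol. 53, pp. 320–330, 2007.

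[10] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[11] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[12] E. Hrushovski, "A new strongly minimal set," *Ann. Pure Appl. Logic*, vol. 62, pp. 147–166, 1993.

[13] F. Matúš, "Adhesivity of polymatroids," *Discrete Math.*, vol. 307, pp. 2464–2477, 2007.

[14] F. Matúš, "Infinitely many information inequalities," *Proc. IEEE ISIT*, 2007.

[15] K. R. Goodearl, *Von Neumann Regular Rings*, 2nd ed., Krieger, 1991.

[16] P. P. Pálfy and Cs. Szabó, "An identity for subgroup lattices of Abelian groups," *Algebra Universalis*, vol. 33, pp. 191–195, 1995.

[17] J. von Neumann, *Continuous Geometry*, Princeton University Press, 1960.
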